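# The Horton–Strahler Number and the Particle Cost of Combinatorial Sequential Monte Carlo on Rooted Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial sequential Monte Carlo (CSMC) builds a non-clock phylogeny by merging rooted trees. Under a reversible substitution model, the likelihood of a tree does not locate its root, so the sampler must guess several root positions at once. We determine the cost of these guesses for data generated by the model, with a known rate matrix and multinomial resampling at every step.

Fix a tree with Horton–Strahler number $\sigma$ and let the number $L$ of sites grow. Consider samplers whose intermediate targets ignore root positions and whose intermediate normalizing constants are not grossly underestimated. Optimized over targets, proposals and overcounting corrections, the threshold for the number of particles is $L^{\sigma/2}$. It is $L^{\sigma/2+1}$ if branch lengths are proposed from the prior. For trees drawn from the prior on $n$ taxa, with $L$ a sufficiently large power of $n$, such targets force a superpolynomial relative variance for any polynomial number $K\ge n$ of particles. For the original CSMC sampler we find the exact exponent for almost every tree, and show that it can be $n/4+1$. Redrawing the root positions after resampling lowers every finite value of this exponent to at most $3/2$.

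KEY WORDS: sequential Monte Carlo; phylogenetics; lower bound; Horton–Strahler number; pulley principle.

## 1 Introduction

Sequential Monte Carlo (SMC) methods for phylogenetics were first developed for clock trees (Teh et al. 2008; Bouchard-Côté et al. 2012). Wang, Bouchard-Côté and Doucet (2015) extended them to non-clock trees with CSMC. The user chooses an extension of the posterior to forests, a proposal and an overcounting correction. Under weak conditions, the estimates converge as the number of particles grows with the data held fixed. Wang et al. suggest that better choices, such as analogues of informed search, could improve performance. We ask how large that improvement can be.

Later work has produced learned and nested proposals (Moretti et al. 2021; Chen et al. 2025) and proposals that undo a merge (Wang and Wang 2021), without determining how many particles are needed. Dinh et al. (2018) bound the effective sample size of a different sampler, which inserts taxa one at a time. Outside phylogenetics, Chatterjee and Diaconis (2018) characterize the sample size of importance sampling. Golowich et al. (2026) give upper bounds for SMC, together with lower bounds in the number of steps on specially constructed examples. We know of no earlier lower bound for CSMC in terms of sequence length or tree shape.

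Our starting point is the pulley principle of Felsenstein (1981): sliding a root along its edge leaves the likelihood unchanged. The position of the root starts to matter when its tree is merged with another, but CSMC has fixed that position earlier. Each nontrivial tree in a forest therefore carries an untested guess, which must be right to within order $L^{-1/2}$. Minimizing the number of simultaneous guesses is the register allocation problem of Ershov (1958) and Sethi and Ullman (1970), whose answer is the Horton–Strahler number.

The first contribution turns this observation into matching upper and lower bounds for extensions that ignore root positions (Propositions 3–5). The lower bounds hold even for a designer who knows the true topology. In full generality they concern the variance, or samplers that do not grossly underestimate their intermediate normalizing constants. When the proposal and correction also ignore root positions, a new inequality for resampling (Lemma 9) shows that the sampled tree itself is wrong, with no condition on normalizing constants.

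The second contribution is the exact exponent of the sampler of Wang et al., for almost every fixed tree and all subexponential particle budgets (Proposition 6). Whenever this exponent is finite, a small change to the algorithm reduces it to at most $3/2$ (Proposition 7).

## 2 Background and notation

### 2.1 The phylogenetic model

Let $X$ be a set of $n\ge4$ taxa. A tree is an unrooted binary topology on $X$ with positive edge lengths. Sites evolve independently under a stationary, irreducible, reversible Markov chain on a finite alphabet of at least two letters, with known rate matrix $Q$. The prior is uniform on topologies, with independent exponential lengths of rate $\lambda$.

The data $\mathcal Y$ consist of $L$ sites generated on a true tree $t^*=(T,b^*)$, whose shortest edge has length $f$. We write $\mathcal Y(A)$ for the sequences of the taxa in $A$. The unnormalized posterior is $\pi$, its mass is $Z$, and $\bar\pi=\pi/Z$. Unless stated otherwise, $t^*$ is fixed and $L\to\infty$.

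### 2.2 CSMC on rooted forests

A state of rank $r\le n-2$ is a forest of $n-r$ rooted binary trees with edge lengths, whose leaf sets partition $X$. A *merge* joins two roots to a new root by two new edges. The last merge, at rank $R=n-1$, instead joins the two remaining roots by one edge. Merges do not change existing lengths. If a merge takes $s$ to $s'$, we call $s$ a parent of $s'$ and $s'$ a child of $s$. Densities refer to counting measure on topologies and Lebesgue measure on lengths.

A *design* consists of:

- finite nonzero measures $\pi_r$ on the states of rank $r$, with $\pi_0$ the unit mass on the edgeless forest;
- a proposal $\nu^+_s$, which is a probability distribution on the children of $s$;
- a correction $\nu^-_{s'}$, which is a probability distribution on the parents of $s'$.

All have densities, and all may depend on the data. Write $Z_r$ for the mass of $\pi_r$ and $\bar\pi_r=\pi_r/Z_r$. The design is *exact* if $\pi_R=\pi$. The weight is

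$$w(s,s')=\frac{\pi_r(s')\,\nu^-_{s'}(s)}{\pi_{r-1}(s)\,\nu^+_s(s')},$$

where the numerator is required to vanish whenever the denominator does.

Start from $\pi_{0,K}=\pi_0$. At step $r$, CSMC draws $K$ independent *resampled particles* $\tilde s_{r-1,k}$ from the normalization of $\pi_{r-1,K}$, and proposes a child $s_{r,k}$ of each. It then sets

$$\pi_{r,K}=\frac{\hat Z_{r-1}}{K}\sum_{k=1}^K w(\tilde s_{r-1,k},s_{r,k})\,\delta_{s_{r,k}},$$

where $\hat Z_r$ denotes the mass of $\pi_{r,K}$. Induction on $r$ gives the usual identity

$$\mathbb E[\pi_{r,K}\phi\mid\mathcal Y]=\pi_r\phi. \tag{1}$$

The *output* is one draw from the normalization of $\pi_{R,K}$, or a failure symbol if all weights vanish at some step. Let $\Delta$ be the total variation distance between $\bar\pi$ and the law of the output given $\mathcal Y$. The sampler *succeeds* if $\Delta\to0$ in probability and *fails* if $\Delta\to1$ in probability. It is *stable* if $Z_r/\hat Z_r=O_P(1)$ for every $r$. Stability is a weak form of the accuracy at all ranks that Wang et al. (2015, Proposition 5) establish for fixed data.

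The *original sampler* is that of Wang et al. (2015, Section 3.6). Its targets are the natural forest extension, the product of likelihood times prior over the trees of the forest. It merges a uniformly chosen pair and draws new lengths from the prior. Its correction is uniform on the parents, of which a complete tree has $2n-3$.

## 3 Particle requirements

### 3.1 Root positions

A tree is *nontrivial* if it has at least two leaves. Let $m(s)$ be the number of nontrivial trees in the forest $s$. If the two edges at a root have lengths $b_1,b_2$, listed in a fixed order, call $\ell=b_1+b_2$ the *root length* and $u=b_1/\ell$ the *root position*. The *shadow* $[s]$ records the topology, the root lengths and the lengths of all edges not incident to a root of a nontrivial tree. It omits only the $m(s)$ root positions. A complete tree is its own shadow.

**Definition 1.** A design is *root-blind* if $\pi_r(s)$ depends only on $[s]$. It is *fully blind* if, in addition, $\nu^+_s(s')$ and $\nu^-_{s'}(s)$ depend only on $([s],[s'])$. We also use three nested classes, defined by the proposals at steps $1,\dots,n-2$:

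- *type 0:* no restriction;
- *type 1:* the new root position is uniform, given the parent, the merged pair and the new root length;
- *type 2:* the two new lengths follow the prior, given the parent and the merged pair.

The natural forest extension is root-blind, by the pulley principle and because the prior depends only on total length. It stays root-blind if it is tempered or multiplied by any score of the forest's topology. Every fully blind design has type 1. The original sampler is fully blind and has type 2.

A *subforest* of $T$ is a topology from which $T$ can be reached by merges. Its edges are identified with edges of $T$. A state is *$\varepsilon$-accurate* if its topology is a subforest of $T$ and every length is within $\varepsilon$ of its true value. Parents of accurate states are accurate. Let $B_\varepsilon$ be the set of $\varepsilon$-accurate complete trees.

Suppose $\varepsilon\le f/2$. Every root position of an accurate state satisfies

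$$|u-u^*|=\frac{|(b_1-b_1^*)b_2^*-b_1^*(b_2-b_2^*)|}{\ell\,\ell^*}\le\frac{\varepsilon}{\ell}\le\frac\varepsilon f .$$

It therefore lies in a fixed interval of length $\eta=2\varepsilon/f\le1$. Under a root-blind $\bar\pi_r$, the root positions are independent and uniform given the shadow, since $db_1\,db_2=\ell\,d\ell\,du$. Hence

$$\bar\pi_r\{s:\ s\text{ is }\varepsilon\text{-accurate},\ m(s)\ge j\}\le\eta^{\,j}. \tag{2}$$

### 3.2 The Horton–Strahler number

In a rooted binary tree, give each leaf the number $0$. A vertex whose children have numbers $i$ and $j$ gets $\max(i,j)$ if $i\ne j$, and $i+1$ if $i=j$. The number at the root is the Horton–Strahler number. Let $\sigma=\sigma(T)$ be its minimum over all ways of rooting $T$ on an edge.

An *order* of $T$ is a sequence of topologies $F_0,\dots,F_R=T$, each obtained from the previous one by a merge. The next lemma is the classical register count, with a small addition about the last steps.

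**Lemma 2.** *Some order has $m(F_r)\le\sigma$ for all $r\le n-2$. Every order has $m(F_r)\ge\sigma$ for some $r\le n-3$.*

*Proof.* Rooting $T$ on the edge added last turns an order into a bottom-up construction of a rooted tree. By induction, the least possible peak of $m$ in such a construction is the Horton–Strahler number. For the upper bound, build first the child subtree with the larger number. For the lower bound, each child subtree must at some time hold at least as many nontrivial trees as its number. If the two numbers are equal and positive, then at the later of these times the other subtree holds at least one. If both are zero, the peak is one. Thus the least peak over all orders is $\sigma$. Since $m(F_1)=1$, the peak is attained by rank $n-2$.

Suppose that an order has $m(F_r)<\sigma$ for all $r\le n-3$. Then $1=m(F_1)<\sigma\le m(F_{n-2})\le2$, so $m\le1$ up to rank $n-3$. The forest $F_{n-3}$ then consists of one nontrivial tree and two leaves. Attaching these leaves one at a time produces $T$ with peak one, contradicting $\sigma=2$. □

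Every rooting of $T$ has number $\sigma$ or $\sigma+1$. Indeed, a rooted tree with number $h$ contains two disjoint subtrees with number $h-1$, and any rerooting leaves one of them intact. For a uniform rooted binary tree with $n$ leaves, the number divided by $\log_4n$ tends to one in probability (Brandenberger et al. 2021; the mean was found by Flajolet et al. 1979). The same therefore holds for $\sigma(T)$ under the prior.

From now on, $A_r$ denotes the set of $\varepsilon$-accurate states of rank $r$ with $m\ge\sigma$. By Lemma 2, every sequence of merges ending in $B_\varepsilon$ visits some $A_r$ with $r\le n-3$. By (2), root-blind designs have $\bar\pi_r(A_r)\le\eta^\sigma$.

### 3.3 A finite-sample lower bound

**Proposition 3.** *For any data, any exact root-blind design and any $0<\varepsilon\le f/2$,*

$$\mathbb E\big[(\hat Z_R/Z)^2\mid\mathcal Y\big]\ \ge\ \Big(1-\frac1K\Big)^{n-2}\,\frac{\bar\pi(B_\varepsilon)^2}{n^2K}\,\Big(\frac f{2\varepsilon}\Big)^{\sigma}.$$

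*Proof.* We keep one term of the second-moment expansion of Cérou et al. (2011). Condition on the data. Put $\mathcal Q\phi(s)=\int\nu_s^+(ds')w(s,s')\phi(s')$, $h_R=1$ and $h_{j-1}=\mathcal Qh_j$. Let $\mu_j$ be the law at rank $j$ of the chain that starts from $\bar\pi$ and moves by $\nu^-$. The definition of $w$ gives $h_j(s)\pi_j(ds)=Z\mu_j(ds)$. By Lemma 2, some $r\le n-3$ has $\mu_r(A_r)\ge\bar\pi(B_\varepsilon)/n$.

For $\phi,\chi\ge0$, the expectation of $(\pi_{j,K}\phi)(\pi_{j,K}\chi)$ given the first $j-1$ steps is

$$\Big(1-\frac1K\Big)(\pi_{j-1,K}\mathcal Q\phi)(\pi_{j-1,K}\mathcal Q\chi)+\frac{\hat Z_{j-1}}K\,\pi_{j-1,K}\big(\nu^+(w^2\phi\chi)\big).$$

Apply this for $j=R,\dots,1$, starting with $\phi=\chi=1$. At $j=r+1$, keep the second term and use $\nu^+(w^2h_{r+1}^2)\ge h_r^2$. At all other steps keep the first term. This gives

$$\mathbb E\hat Z_R^2\ge(1-1/K)^{n-2}K^{-1}Z_r\,\pi_r(h_r^2).$$

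By Cauchy–Schwarz, $Z_r\pi_r(h_r^2)\ge Z^2\mu_r(A_r)^2/\bar\pi_r(A_r)$. Now use (2). □

The bound has no hidden constants, so it applies when the number of taxa grows.

**Proposition 4.** *There is a constant $D>0$, depending only on $Q$ and $\lambda$, with the following property. Draw $t^*$ from the prior and let $n\to\infty$ with $L\ge n^D$. With probability tending to one, every exact root-blind design and every $K\ge n$ satisfy*

$$\mathbb E\big[(\hat Z_R/Z)^2\mid\mathcal Y\big]\ge\frac1K\Big(\frac L{n^D}\Big)^{\sigma/2},\qquad\text{where }\sigma=(1+o_P(1))\log_4n .$$

For $L\ge n^{2D}$ and any polynomial $K\ge n$, the relative variance is thus $n^{\Omega(\log n)}$. This proposition and the next three are proved in the appendix.

### 3.4 The optimal number of particles

**Proposition 5.** *Fix $t^*$ and $a\in\{0,1,2\}$.*

*(a) Every stable sampler with a root-blind design of type $a$ fails if $K=o(L^{(\sigma+a)/2})$.*

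*(b) Every sampler with a fully blind design of type $a$, stable or not, fails if $K\le L^{(\sigma+a)/2}/(\log L)^n$.*

*(c) There is a root-blind design of type $a$, constructed without knowledge of $t^*$, such that $K/L^{(\sigma+a)/2}\to\infty$ implies stability, success, and $\hat Z_R/Z\to1$ in probability. For $a=1,2$ this design is fully blind.*

The design in (c) restricts the natural forest extension to an optimal order of a preliminary estimate of the topology.

Stability cannot be deleted from (a). A single particle, proposed from the exact time reversal of the backward chain, has the posterior law however poor the intermediate targets are. The same example explains the factor $1-1/K$ in Proposition 3.

### 3.5 The original sampler

Let $I(A;B)$ be the mutual information, under $t^*$, between the letters at one site in the leaf sets $A$ and $B$. The *greedy sequence* $F_0,\dots,F_{n-2}$ always merges the two trees whose leaf sets have the largest mutual information. For Lebesgue-almost every $b^*$ there are no ties (Section 4). Set

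$$g=\max_{r\le n-3}m(F_r)\quad\text{if }F_{n-2}\text{ is a subforest of }T,\qquad g=\infty\quad\text{otherwise.}$$

**Proposition 6.** *Fix $t^*$ with no ties in its greedy sequence. There is $c=c(t^*,Q)>0$ such that the original sampler with $K\le e^{cL}$ behaves as follows.*

*(a) If $g=\infty$, it fails.*

*(b) If $g<\infty$ and $K\le L^{g/2+1}/(\log L)^n$, it fails.*

*(c) If $g<\infty$ and $K/L^{g/2+1}\to\infty$, it succeeds. In this case $\hat Z_R/Z$ converges in probability to*

$$\beta=\Big((2n-3)\prod_{r=1}^{n-2}m(F_r)\Big)^{-1}.$$

The constant $\beta<1$ is the probability that the correction assigns to the greedy order. Independent runs in regime (c) therefore agree on a value of the marginal likelihood that is too small. The remaining part of the expectation in (1) comes from rare runs.

### 3.6 Refreshing the roots

By *refreshing* we mean redrawing every root position uniformly, independently for each particle, after each resampling step. This preserves any root-blind target. It is a Resample-Move step (Gilks and Berzuini 2001), a general option that Wang et al. mention. It can also be viewed as delayed sampling (Murray et al. 2018). Only the roots of the two trees being merged need new partial likelihoods, so a merge costs at most three peeling recursions instead of one.

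**Proposition 7.** *Fix $t^*$ and suppose that $K/L^{3/2}\to\infty$. With refreshing, the type 2 design of Proposition 5(c) succeeds. So does the original sampler with refreshing, under the assumptions of Proposition 6 and provided that $g<\infty$.*

## 4 Examples

Let $J(d)$ be the mutual information between two states of the stationary chain at lag $d>0$. It is nonincreasing, analytic and nonconstant, hence strictly decreasing. Suppose that two trees of a subforest have leaf sets $A,B$, and that their roots are at distance $\ell^*_{AB}$ in $t^*$. For $x\in A$ and $y\in B$ at distance $d^*_{xy}$, the data processing inequality gives

$$J(d^*_{xy})\le I(A;B)\le J(\ell^*_{AB}). \tag{3}$$

**Ties are exceptional.** Take distinct pairs $\{A,B\}$ and $\{A',B'\}$ of blocks of a partition, labelled so that $A\notin\{A',B'\}$. The difference $I(A;B)-I(A';B')$ is analytic in $b^*$. Shrink the path from some $x\in A$ to some $y\in B$ to zero, and send all other lengths to infinity. The difference then has a positive limit, so its zero set has measure zero.

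**Short cherries.** A cherry is a pair of leaves with a common neighbour. Let $n\ge6$, and suppose that the distance within every cherry is smaller than the length of every edge outside the cherries. By (3), the greedy sequence starts by forming all cherries, so $g$ is at least their number.

**An infinite exponent.** If the unique closest pair of leaves is not a cherry, the first greedy merge is wrong and $g=\infty$.

**Every order can be greedy.** Fix an order, and give length $4^r$, times any common scale, to the edges added at step $r$. On that scale, the pair merged at step $r\le n-2$ has leaves at distance at most $2(4+\dots+4^r)<4^{r+1}$. The roots of any other pair are separated by an edge added later. By (3) the order is greedy, and it remains so on an open set of lengths. For even $n\ge6$, a tree with $n/2$ cherries can thus have $g=n/2$.

**Balanced trees.** The balanced tree with $n=2^h$ leaves has $\sigma=h-1$, attained by rooting on a pendant edge. Choose lengths as in the last example, with the cherries first. Table 1 gives the resulting exponents.

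| $n$ | Original sampler | Best stable root-blind, type 2 | Best stable root-blind, type 0 | Original with refreshing |
|---|---|---|---|---|
| 16 | 5 | 2.5 | 1.5 | ≤ 1.5 |
| 64 | 17 | 3.5 | 2.5 | ≤ 1.5 |
| 256 | 65 | 4.5 | 3.5 | ≤ 1.5 |

Table 1: Exponent of $L$ in the number of particles, from Propositions 5–7.

## 5 Conclusion and discussion

On the forest poset of Wang et al., better root-blind targets, proposals and corrections can lower the particle exponent of a stable sampler to $\sigma/2$, and no further. Under the prior, this exponent grows logarithmically with the number of taxa. Information about the topology alone cannot remove the obstruction, whereas redrawing the root positions does.

The lower bounds assume reversibility, multinomial resampling at every step, and lengths that stay fixed once proposed. They do not cover targets that locate a root using taxa outside its tree. Nor do they cover the reverting proposal of Wang and Wang (2021), annealed SMC (Wang et al. 2020), or methods that recombine subtrees across particles (Lindsten et al. 2017).

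The constants in Propositions 5–7 depend on the true tree. In particular, we have not shown that refreshing gives a cost polynomial in both $n$ and $L$.

## Appendix: Proofs

Let $\psi$ be a real right eigenvector of $Q$ with eigenvalue $-\gamma<0$ and unit second moment under the stationary law. For leaves $x,y$ at distance $d_{xy}$, with letters $\xi_x,\xi_y$ at one site,

$$\mathbb E\,\psi(\xi_x)\psi(\xi_y)=e^{-\gamma d_{xy}}. \tag{4}$$

We also use a consequence of the four-point condition. If a tree resolves a quartet differently from $T$, then some distance within that quartet differs from its true value by at least $f/2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that are $O_P(1)$. These factors may depend on $t^*$, the data and a fixed number $M$, but not on the state. For a state $s$ with trees $t_i$ on leaf sets $X_i$, put

$$\Lambda(s)=\prod_i\frac{\mathbb P(\mathcal Y(X_i)\mid t_i)}{\mathbb P(\mathcal Y(X_i)\mid t^*)}.$$

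For a subforest $F$ of $T$, let $\kappa(F)$ be the number of lengths in its shadow. Thus $\kappa(F)=2r-m(F)$ at rank $r\le n-2$, and $\kappa(T)=2n-3$. Let $E_F(M)$ be the set of states with topology $F$ whose shadow lengths are within $M/\sqrt L$ of their true values. Let $\rho_F$ be the probability measure on states with topology $F$ that is proportional to $\Lambda$ times the prior on lengths.

**Lemma 8.** *(i) $\Lambda\lesssim1$ on all states, and $\Lambda\asymp1$ on $E_F(M)$.*

*(ii) The normalizing constant of $\rho_F$ is $\asymp L^{-\kappa(F)/2}$, and its density on $E_F(M)$ is $\asymp L^{\kappa(F)/2}$. Moreover, $\lim_{M\to\infty}\limsup_L\mathbb E\rho_F(E_F(M)^c)=0$.*

*(iii) The posterior probability of $T$ tends to one in probability, and $\lim_{M\to\infty}\limsup_L\mathbb E\bar\pi(B^c_{M/\sqrt L})=0$.*

*Proof.* On a leaf set $X_i$, let $\hat p$ be the empirical distribution of site patterns, $p^*$ the true one, and $p$ the one given by $t_i$. The logarithm of the corresponding factor of $\Lambda$ is

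$$L\,\mathrm{KL}(\hat p\|p^*)-L\,\mathrm{KL}(\hat p\|p).$$

All entries of $p^*$ are positive, $\|\hat p-p^*\|_1=O_P(L^{-1/2})$, and KL is bounded by the chi-square divergence. So the first term is $O_P(1)$. The second is $O_P(1)$ uniformly on $E_F(M)$, because $p$ is a smooth function of the shadow. For every state, Pinsker's inequality gives

$$\mathrm{KL}(\hat p\|p)\ge\tfrac14\|p-p^*\|_1^2-\tfrac12\|\hat p-p^*\|_1^2 .$$

Let $e(s)$ be the largest value of $|d_{xy}-d^*_{xy}|$ over pairs of leaves in a common tree of $s$. By (4), there is a constant $c_0>0$ such that

$$\Lambda(s)\lesssim\exp\{-c_0L\min(1,e(s)^2)\}. \tag{5}$$

This proves (i).

For topology $F$, the shadow lengths are linear functions of these distances. Hence (5) holds, with another constant, when $e(s)$ is replaced by the largest error in a shadow length. The prior density of the shadow is bounded, and it is bounded below near the true value. The unnormalized mass outside $E_F(M)$ is therefore at most

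$$O_P(1)\Big(L^{-\kappa(F)/2}\int_{\|z\|_\infty>M}e^{-c_1\|z\|_\infty^2}\,dz+e^{-c_1L}\Big),$$

where $c_1>0$ and the $O_P(1)$ factor do not depend on $M$. The mass inside is $\asymp L^{-\kappa(F)/2}$ by (i). This proves (ii).

A complete tree with topology other than $T$ has $e(s)\ge f/2$. So (5) and (ii) give (iii). □

Since $1-\Delta\le\mathbb P(\text{output}\in B_\varepsilon\mid\mathcal Y)+\bar\pi(B_\varepsilon^c)$, part (iii) gives a criterion for failure:

$(\ast)$ *A sampler fails if, for each fixed $M$, the probability that some final particle is $M/\sqrt L$-accurate tends to zero.*

The next lemma limits how much resampling can favour root positions that the weights have not yet seen. The difficulty is that one copy of a particle may merge a tree, and so test its root, while another copy keeps the tree unmerged. The copies compete in resampling, so the survival of the second does depend on the root position. We use the Poisson race representation of sampling (see Maddison 2016), and a count similar to that for the maxima of random vectors (Bentley et al. 1978). Let $H_K=\sum_{k\le K}1/k$.

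**Lemma 9.** *Fix the data and a fully blind design. Let $F$ be a forest topology of rank $r\le n-2$, and let $U\subset(0,1)^{m(F)}$ be measurable. The expected number of resampled particles of rank $r$ with topology $F$ and root positions in $U$ is at most $K\,H_K^{\,r}\,\mathrm{vol}(U)$.*

*Proof.* Construct a genealogy starting from one individual with the edgeless forest and weight one. An individual with state $s$ and weight $v$ has children at the points of a Poisson process of rate $v$ on $(0,\infty)$. Time restarts at zero in each generation. Each child independently receives a state $s'\sim\nu_s^+$ and the weight $w(s,s')$.

In each generation, select the $K$ earliest children of the individuals selected in the previous generation. By superposition of Poisson processes, this reproduces CSMC. The resampled particles of rank $r$ are the parents of the selected individuals of generation $r+1$, counted with multiplicity.

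Call an individual of generation at most $r$ *relevant* if its topology equals $F$ or can be merged into $F$. Form the *pruned genealogy* by deleting the descendants of irrelevant individuals, stopping at generation $r+1$, and retaining states only for relevant individuals.

For $\mathbf k\in\{1,\dots,K\}^{r+1}$, the *$\mathbf k$-run* selects, in generation $j$ of the pruned genealogy, the $k_j$ earliest children of its previous selection. It dies if there are none. Say that $\mathbf k$ *marks* an individual $x$ of generation $r+1$ if, in every generation, the lineage of $x$ contains the last individual selected by the $\mathbf k$-run. Let $\mathcal M$ be the set of individuals marked by some $\mathbf k$.

*Step 1: if CSMC selects $x$ in generation $r+1$ and its parent has topology $F$, then $x\in\mathcal M$.* Let $x_0,\dots,x_{r+1}=x$ be the lineage, whose first $r+1$ members are relevant. Put $G_0=\{x_0\}$. Let $G_j$ consist of the children of $G_{j-1}$ in the pruned genealogy that are born no later than $x_j$. By induction, $G_j$ contains $x_j$ and is contained in the selection made by CSMC. Thus $k_j=|G_j|\le K$. This $\mathbf k$-run selects exactly the sets $G_j$, so it marks $x$.

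*Step 2: $\mathbb E|\mathcal M|\le KH_K^r$.* Fix $\mathbf k$ and label each generation of the $\mathbf k$-run in birth order. Given the earlier generations, its members are independent and identically distributed, with parents chosen in proportion to weight and irrelevant individuals counted as having weight zero. The joint law of the states and parent labels is therefore invariant under relabelling each generation. So the $k_1\cdots k_r$ possible label sequences for the ancestors of the last individual in generation $r+1$ have equal probabilities. Hence $\mathbf k$ marks an individual with probability at most $1/(k_1\cdots k_r)$, and it never marks two. Sum over $\mathbf k$.

*Step 3: marking does not use the root positions of $F$.* Once a nontrivial tree of $F$ appears in a relevant individual, no relevant descendant merges it. Its root position thus occurs in the shadow of no relevant individual. By full blindness, this position is uniform when created. It affects neither the weights of relevant individuals nor the proposal densities of relevant children. It therefore also leaves unchanged the probability that a child is irrelevant.

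We may consequently generate the pruned genealogy with these positions left blank, which determines $\mathcal M$, and then fill them in with independent uniform variables. For each member of $\mathcal M$, the root positions of its parent lie in $U$ with probability $\mathrm{vol}(U)$. Steps 1 and 2 finish the proof. □

The upper bounds use truncation and a martingale, in the manner of Chatterjee and Diaconis (2018) and the coverage bounds of Golowich et al. (2026). We prove the form that we need.

**Lemma 10.** *Fix the data. Suppose that each state $s'$ has one designated parent $s$, and that $\pi_j(ds')=\pi_{j-1}(ds)\nu^+_s(ds')w(s,s')$. Let $E$ be a set of states of rank $k$. Let $\mu_j$ be the image at rank $j$, under the parent maps, of $\bar\pi_k$ restricted to $E$. If*

$$\mu_j(ds')\le G\,\bar\pi_{j-1}(ds)\nu^+_s(ds')\qquad(1\le j\le k),$$

*then for $|\phi|\le1$,*

$$\mathbb E|\pi_{k,K}\phi-\pi_k\phi|\le Z_k\big(k\sqrt{G/K}+2\bar\pi_k(E^c)\big).$$

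*Proof.* With $\mathcal Q$ as in Proposition 3, set $h_j=\mathcal Q^{k-j}\mathbf 1_E$. Then $h_j\pi_j=Z_k\mu_j$, so the hypothesis says that $wh_j\le GZ_k/Z_{j-1}$ almost everywhere. The sequence $\pi_{j,K}\mathcal Q^{k-j}(\phi\mathbf 1_E)$ is a martingale that starts at $\pi_k(\phi\mathbf 1_E)$. The conditional variance of its $j$th increment is at most

$$\frac{\hat Z_{j-1}}K\pi_{j-1,K}\big(\nu^+(w^2h_j^2)\big)\le\frac{GZ_k}{KZ_{j-1}}\,\hat Z_{j-1}\,\pi_{j-1,K}h_{j-1}.$$

Take square roots and apply Cauchy–Schwarz and (1). Each increment has mean absolute value at most $Z_k\sqrt{G/K}$. By (1), the set $E^c$ contributes at most $2\pi_k(E^c)$. □

Given an order $(F_r)$, define three designs that *follow* it. In each, $\pi_r$ is the natural forest extension restricted to topology $F_r$, the proposal makes the prescribed merge, and the correction undoes it. Suppose that we have estimates of the edge lengths with errors $O_P(L^{-1/2})$. A *guided* draw of a length with estimate $\hat z$ has density proportional to $e^{-\sqrt L|z-\hat z|}$ on $(0,\infty)$.

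- Type 2 draws all lengths from the prior.
- Type 1 uses a guided root length and a uniform root position.
- Type 0 is an equal mixture of type 1 and independent guided draws of the two new lengths.

At the last step, types 0 and 1 use a guided draw of the single new length.

**Lemma 11.** *For these designs on an order of $T$, put*

$$e_a=a+\max_{r\le n-2}m(F_r)\quad(a=0,1),\qquad e_2=2+\max_{r\le n-3}m(F_r).$$

*If $K/L^{e_a/2}\to\infty$, the type $a$ sampler succeeds, and $\hat Z_k/Z_k\to1$ in probability for every $k$. With refreshing, $e_2$ can be replaced by $3$.*

*Proof.* Here $\bar\pi_k=\rho_{F_k}$. Apply Lemma 10 with $E=E_{F_k}(M)$.

Consider $j\le\min(k,n-2)$. Let $i$ be the number of nontrivial trees of $F_j$ that are still unmerged in $F_k$. Of the $\kappa(F_k)$ shadow lengths, exactly $2j-i$ involve edges of $F_j$. Each of the others confines its own edge or pair of edges, outside $F_j$, to a set of measure $O(L^{-1/2})$. Integrating them out and using Lemma 8 gives $\mu_j(s')\lesssim L^{(2j-i)/2}$.

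Every shadow length of $F_{j-1}$ or $F_j$ is a shadow length of $F_k$ or a sum of two. On the support of $\mu_j$, these lengths are therefore within $2M/\sqrt L$ of their true values. It follows that

$$\bar\pi_{j-1}(s)\gtrsim L^{(2j-2-m(F_{j-1}))/2},\qquad \nu^+_s(s')\gtrsim L^{(2-a-i)/2}.$$

To check the second bound, note that the proposal density is $\gtrsim1$ for $a=2$ and $\gtrsim\sqrt L$ for $a\le1$. This covers every case except $a=i=0$. In that case both new lengths are within $M/\sqrt L$ of their true values, so the density is $\gtrsim L$. The ratio required by Lemma 10 is thus $\lesssim L^{(m(F_{j-1})+a)/2}$.

For $j=k=R$, Lemma 8 gives $\mu_R(s')/\bar\pi_{R-1}(s)\lesssim L^{(m(F_{n-2})+1)/2}\le L^{3/2}$. A guided proposal removes one factor $\sqrt L$, and $e_2\ge3$. So $G\lesssim L^{e_a/2}$ in all cases.

With refreshing, the shadows themselves form a particle system as in Lemma 10, whose targets are the images of the $\pi_j$. A step draws the new root length, or the last edge, and the root location of each nontrivial tree being merged. These at most three lengths, together with the parent's shadow, give the child's shadow by a linear bijection. Hence $\kappa(F_j)-\kappa(F_{j-1})\le3$. Integrating out the later coordinates, each confined to an interval of length $O(L^{-1/2})$, gives $\mu_j\lesssim L^{\kappa(F_j)/2}$. On its support, $\bar\pi_{j-1}\gtrsim L^{\kappa(F_{j-1})/2}$ and the proposal density is $\gtrsim1$. Thus $G\lesssim L^{3/2}$.

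Let $L\to\infty$ and then $M\to\infty$ in Lemma 10. Taking $\phi=1$ gives $\hat Z_k/Z_k\to1$. The bound is uniform in $|\phi|\le1$, and normalizing $\pi_{R,K}\phi$ by $\hat Z_R$ instead of $Z_R$ changes it by at most $|1-\hat Z_R/Z_R|$. So the law of the output approaches $\rho_T$ in total variation. By Lemma 8(iii), it approaches $\bar\pi$. □

*Proof of Proposition 5.* Put $\varepsilon=M/\sqrt L$. Under a type $a$ proposal, any state of rank at most $n-3$ has an accurate child with probability at most $(C\varepsilon)^a$, where $C=\max(2/f,2\lambda)$. An accurate final particle requires, at some rank $r\le n-3$, a resampled particle in $A_r$ with an accurate child.

(a) The number of resampled particles in $A_r$ has conditional mean $K\pi_{r,K}(A_r)/\hat Z_r$. By (1) and (2), for every $\delta>0$,

$$\mathbb P\big(\text{some final particle is accurate, and }\hat Z_r\ge\delta Z_r\text{ for all }r\big)\le\frac{nK\eta^\sigma(C\varepsilon)^a}{\delta}\to0 .$$

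Let $\delta\to0$, use stability, and apply $(\ast)$.

(b) Apply Lemma 9 to each subforest of $T$ with rank at most $n-3$ and $m\ge\sigma$. The probability of an accurate final particle is $O(KH_K^{n-3}\varepsilon^{\sigma+a})=O((\log L)^{-3})$. Apply $(\ast)$.

(c) Inverting the empirical version of (4) estimates all distances with error $O_P(L^{-1/2})$. Neighbour joining returns $T$ whenever all distance errors are below $f/2$ (Atteson 1999). The edge lengths are then estimated as linear functions of the distances. Choose an order of least peak for the estimated topology, by a fixed rule, and use the type $a$ design that follows it. Lemmas 2 and 11 give stability and success, and Lemma 8(iii) gives $Z_R/Z\to1$. For $a=1,2$, the proposal density depends on the two new lengths only through their sum, so the design is fully blind. □

*Proof of Proposition 6.* Let $3\zeta>0$ be the smallest gap in mutual information between the greedy pair and another pair, over all steps of the greedy sequence. Take $c=\zeta/3$. Define

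$$\hat I(A;B)=\frac1L\log\frac{\mathbb P(\mathcal Y(A\cup B)\mid t^*)}{\mathbb P(\mathcal Y(A)\mid t^*)\,\mathbb P(\mathcal Y(B)\mid t^*)},$$

which converges in probability to $I(A;B)$. If $s'$ merges the trees of $s$ on $A$ and $B$, then

$$w(s,s')\asymp e^{L\hat I(A;B)}\Lambda(s')/\Lambda(s). \tag{6}$$

(a), (b) Put $\varepsilon=M/\sqrt L$. We show by induction on $r\le n-2$ that, with probability tending to one, every accurate resampled particle of rank $r$ has the greedy topology $F_r$.

Suppose that this holds at rank $r-1$, and let $N$ be the number of accurate resampled particles there. Only they can have accurate children, so assume $N\ge1$. Let $A,B$ be the next greedy pair, and write $I=I(A;B)$. Call a child of one of these $N$ particles a *rival* if it merges $A,B$ with a root length within $\delta$ of $\ell^*_{AB}$.

The site-pattern distributions of a rival are within $O(\delta+\varepsilon)$ of the true ones, so $|\log\Lambda|=O(L(\delta+\varepsilon))$. Fix $\delta$ small enough. By (6) and Lemma 8(i), the following holds for data of probability tending to one. Every rival has weight at least $e^{L(I-\zeta)}$, and every non-greedy child of these $N$ particles has weight at most $e^{L(I-2\zeta)}$.

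The $N$ children are independent. Each is a rival with probability at least a constant $p>0$, and is accurate with probability at most $(2\lambda\varepsilon)^2$. The probability of an accurate child but no rival is therefore at most

$$N(2\lambda\varepsilon)^2(1-p)^{N-1}=O(\varepsilon^2),$$

uniformly in $N$. If a rival exists, the probability of resampling any accurate non-greedy child is at most $K^2e^{-\zeta L}\to0$. This completes the induction.

If $g=\infty$, no state with topology $F_{n-2}$ is accurate, and $(\ast)$ gives (a). If $g<\infty$, choose $r\le n-3$ with $m(F_r)=g$. By Lemma 9, the probability of an accurate final particle is at most $o(1)+KH_K^{n-3}\eta^g(2\lambda\varepsilon)^2$. This tends to zero under the assumption of (b).

(c) Consider a restricted sampler that replaces the weights of non-greedy children by zero, and mark its quantities with primes. Its target $\pi'_r$ is the natural forest extension on $F_r$, multiplied by the correction probabilities along $F_0,\dots,F_r$. In particular, $Z'_R/Z\to\beta$ by Lemma 8(iii).

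Its normalized targets are those of the type 2 design that follows the greedy order. Its proposal densities on that order differ only by constant factors. The proof of Lemma 11 therefore applies, so the restricted sampler succeeds and $\hat Z'_r/Z'_r\to1$ for all $r$.

In the restricted run, let $V_r$ be $\hat Z'_{r-1}/K$ times the sum of the weights discarded at step $r$. By (1), $\mathbb E[V_r\mid\mathcal Y]$ is at most the mass that the natural forest extension gives to the non-greedy children of $F_{r-1}$. By Lemma 8(i) and (ii),

$$\frac{\mathbb E[V_r\mid\mathcal Y]}{Z'_r}\lesssim L^n\max_{A',B'}e^{L\{\hat I(A';B')-\hat I(A;B)\}},$$

where $A,B$ is the greedy pair and the maximum is over the other pairs. Markov's inequality gives $V_r/\hat Z'_r=O_P(e^{-2\zeta L})$ for $r\le n-2$, and $V_R=0$.

While the original and restricted runs have the same particles, their resampling distributions differ by at most $V_r/\hat Z'_r$ in total variation. Since $KV_r/\hat Z'_r\to0$ in probability, the runs can be coupled to agree throughout with probability tending to one. On that event, $\hat Z_R/\hat Z'_R=\prod_r(1+V_r/\hat Z'_r)\to1$. □

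*Proof of Proposition 7.* The first assertion follows from the last statement of Lemma 11. For the second, repeat the proof of Proposition 6(c) using that statement. Refreshing preserves each $\pi'_r$, so (1) and the bound on $V_r$ still hold. □

*Proof of Proposition 4.* Constants in this proof depend only on $Q$ and $\lambda$. Let $t$ be a posterior draw, with leaf distances $d_{xy}$. The pairs $(t,\mathcal Y)$ and $(t^*,\mathcal Y)$ have the same law. Apply Hoeffding's inequality to the empirical version of (4) for both pairs. With probability tending to one,

$$\max_{x\ne y}|e^{-\gamma d_{xy}}-e^{-\gamma d^*_{xy}}|\le C_1\sqrt{(\log n)/L}.$$

Call two leaves *near* if they are at most $2\log_2n+3$ edges apart in $T$. With probability tending to one, $f\ge n^{-2}$ and every near pair has $d^*_{xy}\le C_2\log n$. These follow from union bounds, using a Chernoff bound for sums of exponential variables in the second case. There is therefore a constant $C_3>0$ such that, for $D$ large enough, $L\ge n^D$ and large $n$,

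$$|d_{xy}-d^*_{xy}|\le n^{C_3}L^{-1/2}\le f/4\qquad\text{for all near pairs.}$$

For each internal edge of $T$, take the leaf closest to it in number of edges from each of the four adjacent subtrees, breaking ties by label. Erdős et al. (1999) show that $T$ is the only binary tree that resolves all these representative quartets as $T$ does. A rooted binary tree with at most $n$ leaves has a leaf within $\log_2n$ edges of its root, so the leaves of each representative quartet are pairwise near. By the four-point condition, $t$ has topology $T$.

Each edge length is a combination, with coefficients $\pm\frac12$, of at most four distances between near leaves. Thus $t\in B_\varepsilon$ with $\varepsilon=2n^{C_3}L^{-1/2}\le f/2$. It follows that $\bar\pi(B_\varepsilon)\ge1/2$ with probability tending to one.

This event does not involve the design. On it, Proposition 3 gives, for $K\ge n$,

$$\mathbb E\big[(\hat Z_R/Z)^2\mid\mathcal Y\big]\ge\frac1{4e\,n^2K}\Big(\frac{\sqrt L}{4n^{C_3+2}}\Big)^{\sigma}.$$

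Since $\sigma\ge1$, this is at least $K^{-1}(L/n^D)^{\sigma/2}$ when $D\ge2C_3+10$ and $n$ is large. The growth of $\sigma$ was given in Section 3.2. □

## References

Atteson, K. (1999). The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica 25*, 251–278.

Bentley, J. L., H. T. Kung, M. Schkolnick, and C. D. Thompson (1978). On the average number of maxima in a set of vectors and applications. *Journal of the ACM 25*, 536–543.

Bouchard-Côté, A., S. Sankararaman, and M. I. Jordan (2012). Phylogenetic inference via sequential Monte Carlo. *Systematic Biology 61*, 579–593.

Brandenberger, A., L. Devroye, and T. Reddad (2021). The Horton–Strahler number of conditioned Galton–Watson trees. *Electronic Journal of Probability 26*.

Cérou, F., P. Del Moral, and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47*, 629–649.

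Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Annals of Applied Probability 28*, 1099–1135.

Chen, A., P. Chlenski, K. Munyuza, A. K. Moretti, C. A. Naesseth, and I. Pe'er (2025). Variational combinatorial sequential Monte Carlo for Bayesian phylogenetics in hyperbolic space. arXiv:2501.17965.

Dinh, V., A. E. Darling, and F. A. Matsen IV (2018). Online Bayesian phylogenetic inference: theoretical foundations via sequential Monte Carlo. *Systematic Biology 67*, 503–517.

Erdős, P. L., M. A. Steel, L. A. Székely, and T. J. Warnow (1999). A few logs suffice to build (almost) all trees (I). *Random Structures and Algorithms 14*, 153–184.

Ershov, A. P. (1958). On programming of arithmetic operations. *Communications of the ACM 1*(8), 3–6.

Felsenstein, J. (1981). Evolutionary trees from DNA sequences: a maximum likelihood approach. *Journal of Molecular Evolution 17*, 368–376.

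Flajolet, P., J.-C. Raoult, and J. Vuillemin (1979). The number of registers required for evaluating arithmetic expressions. *Theoretical Computer Science 9*, 99–125.

Gilks, W. R. and C. Berzuini (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *Journal of the Royal Statistical Society B 63*, 127–146.

Golowich, N., F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Lindsten, F., A. M. Johansen, C. A. Naesseth, B. Kirkpatrick, T. B. Schön, J. A. D. Aston, and A. Bouchard-Côté (2017). Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics 26*, 445–458.

Maddison, C. J. (2016). A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press.

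Moretti, A. K., L. Zhang, C. A. Naesseth, H. Venner, D. Blei, and I. Pe'er (2021). Variational combinatorial sequential Monte Carlo methods for Bayesian phylogenetic inference. In *Uncertainty in Artificial Intelligence*.

Murray, L. M., D. Lundén, J. Kudlicka, D. Broman, and T. B. Schön (2018). Delayed sampling and automatic Rao–Blackwellization of probabilistic programs. In *Artificial Intelligence and Statistics*.

Sethi, R. and J. D. Ullman (1970). The generation of optimal code for arithmetic expressions. *Journal of the ACM 17*, 715–728.

Teh, Y. W., H. Daumé III, and D. M. Roy (2008). Bayesian agglomerative clustering with coalescents. In *Advances in Neural Information Processing Systems*.

Wang, L., A. Bouchard-Côté, and A. Doucet (2015). Bayesian phylogenetic inference using a combinatorial sequential Monte Carlo method. *Journal of the American Statistical Association 110*, 1362–1374.

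Wang, L., S. Wang, and A. Bouchard-Côté (2020). An annealed sequential Monte Carlo method for Bayesian phylogenetics. *Systematic Biology 69*, 155–183.

Wang, S. and L. Wang (2021). Particle Gibbs sampling for Bayesian phylogenetic inference. *Bioinformatics 37*, 642–649.
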